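# Prioritized Soft Preconditions in Numeric Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft preconditions, or linear defaults, ask for a numeric value to be large or small when an action is applied. If they are charged at every occurrence of the action, the value of a plan is quadratic, and meeting separate bounds on many such values is undecidable. We show that ranking the defaults by priority avoids this in two fragments of integer addition planning, for any number of priority levels.

Without violations between non-goal actions, deciding whether a plan meets a lexicographic bound is NP-complete, and deciding whether some preferred plan uses a given action is $\mathrm{P^{NP}}$-complete. If every register tested before the goal is bounded or monotone, the two problems are NEXP-complete and $\mathrm{EXP^{NP}}$-complete. In both fragments, the set of *all* preferred plans has a computable description by integer linear programs. With unrestricted registers, a single violating pair of actions makes the first problem undecidable.

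The upper bounds rest on a result of independent interest: integer quadratic programming stays in NP with any number of lexicographically ordered objectives.

## 1 Introduction

A student planning a degree has to obey rules, such as collecting enough credit points. She also has preferences. She would like to be well prepared for each exam and, if this costs no preparation, to be well rested. Such preferences are *soft preconditions*. They concern the situation in which an action is applied, and some have priority over others.

Helal and Lakemeyer (2023) model soft preconditions as linear defaults in integer addition planning (IAP). They separate the repetitions of an action into *ordered* and *unordered* copies. Once the ordered copies are fixed, an integer linear program (ILP) finds the unordered ones, and the defaults enter its objective. They conclude that adding defaults leaves the complexity of planning unchanged.

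Their objective charges a default once per ordered copy. It therefore depends on how a plan is written down: ten exams are charged once or ten times, according to how they are grouped. We charge every occurrence, as their objective does when all copies are ordered. This raises two difficulties. First, the order of any two occurrences may now matter, so good plans might need unboundedly many ordered copies. Second, even with fixed ordered copies, each priority level is a possibly non-convex quadratic objective over unbounded integers.

We overcome both difficulties for the violation-free fragment nIAP and for a larger fragment fIAP, which can also model classical planning.

1. **Structure.** A preferred plan consists of boundedly many layers, inside which the order does not affect its value. The bound does not depend on the defaults (Theorem 1).
2. **Arithmetic.** Lexicographic integer quadratic programs have certificates of polynomial size, however many objectives they have (Theorem 2).
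3. **Compilation.** The preferred plans are exactly the linearizations of the solutions of finitely many computable ILPs (Theorem 3).
4. **Complexity.** In nIAP, prioritized defaults are no harder than constant action costs. In fIAP, meeting a bound is NEXP-complete, whether there is one priority level or arbitrarily many (Theorem 4).

Outside these fragments, one violating pair of actions and two priority levels suffice for undecidability (Theorem 5).

**Paper outline:** Section 3 defines the problems, and Section 4 the plan representation. Section 5 treats lexicographic integer quadratic programs. Section 6 combines the two to describe all preferred plans. Sections 7 and 8 contain the complexity and undecidability results.

## 2 Related Work

Numeric planning is undecidable even with constant additive effects (Helmert 2002). Decidable fragments have been obtained from the causal structure (Shleyfman, Gnad, and Jonsson 2023), from sign restrictions (Dekker and Behnke 2024), and from counting action repetitions (Helal and Lakemeyer 2023; 2024). Keyder and Geffner (2009) compile propositional soft goals into action costs. Lexicographic comparison is a standard treatment of prioritized defaults (Benferhat et al. 1993).

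The closest work on costs is by Chatterjee, Henzinger, and Otop (2019). They study the long-run average of one cost that is linear in the counters of a vector addition system. They collect the repetitions of each cycle, obtain integer quadratic programs, and prove undecidability for non-negative counters. Similar rearrangements occur for Heisenberg groups (Bodart 2024; Shafrir 2024). Our exchange lemma and the soft zero tests of Section 8 belong to this line of ideas. We treat many costs at once and describe every optimal plan. The decreasing weights in Section 7 resemble the controlling counter of Czerwiński and Orlikowski (2021).

Integer programming with quadratic constraints is undecidable (Jeroslow 1973). With one quadratic inequality it is in NP, as shown by Del Pia, Dey, and Molinaro (2017), who also note that their size bound fails for several inequalities. Theorem 2 extends their theorem and uses it as a last step.

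The case distinction in our proof, between being close to a facet and being almost stationary, is due to Lokshtanov (2015) and Zemmer (2017). For one objective, this approach has recently been refined by *curvature batching*; see the references in Herrmann (2026). Our difficulty is that a polynomial loss at each priority level would give an exponential bound overall. We avoid this with a height inequality for the radical of a quadratic form. Such inequalities are known in the geometry of numbers (Vaaler 1989), and we prove the version we need.

## 3 Integer Addition Planning with Priorities

All numbers in the input are written in binary.

**Definition 1.** An *IAP instance* has finite sets $A$ of actions and $R$ of registers, an initial situation $S_0\in\mathbb Z^R$, and a goal action $g\in A$. On each register $x$, an action $a$ has an effect $\sigma(a,x)\in\mathbb Z$ and may have a lower and an upper bound as preconditions. A *plan* is a list $a_1\dots a_m$ in which $g$ occurs exactly at the end and each $S_{j-1}$ satisfies the preconditions of $a_j$, where $S_j=S_{j-1}+\sigma(a_j,\cdot)$.

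Two actions $a,b\ne g$, possibly equal, form a *violating pair* $a\sim b$ if $a$ decreases a register on which $b$ has a lower bound, or increases one on which $b$ has an upper bound. Instances without violating pairs form the fragment *nIAP*.

**Definition 2.** Consider only the actions other than $g$. A register is

- *tested* if some action has a precondition on it;
- *monotone* if all effects on it are non-negative, or all are non-positive;
- *bounded* if every action that increases it has an upper bound on it, and every action that decreases it has a lower bound on it.

An instance has *finite control*, and belongs to *fIAP*, if every tested register is bounded or monotone.

The goal may have preconditions on all registers. In nIAP every tested register is monotone, so nIAP is contained in fIAP. Propositions can be modeled by bounded registers.

**Definition 3.** *Prioritized defaults* with $k$ levels are given by vectors $\kappa(a),\gamma(a,x)\in\mathbb Z^k$. The *value* of a plan $l=a_1\dots a_m$ is
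$$\operatorname{val}(l)=\sum_{j=1}^m\Big(\kappa(a_j)+\sum_{x\in R}\gamma(a_j,x)\,S_{j-1}(x)\Big).$$
We say that $a_j$ *pays* the $j$-th summand. Values are compared in the lexicographic order $\preceq$. A plan is *preferred* if no plan has a smaller value.

The entries of $\kappa$ are action costs. The sign of an entry of $\gamma$ gives the direction of a default, and its magnitude gives the relevance. Values may be negative, so a solvable instance need not have a preferred plan.

We study two problems, in which $k$ is part of the input.

- **Threshold:** given $\theta\in\mathbb Z^k$, is there a plan $l$ with $\operatorname{val}(l)\preceq\theta$?
- **Preferred:** given an action $a$, is there a preferred plan that contains $a$?

Values can be arbitrary integer quadratic polynomials, already in nIAP. Take actions $a_i$ without preconditions and registers $x_i$ that count them. If $a_i$ pays $S(x_j)$ and $a_j$ pays $S(x_i)$, the total is the product of their counts. If $a_i$ pays $2S(x_i)+1$, the total is the square of its count. Hence Threshold would be undecidable if we compared values component-wise (Jeroslow 1973).

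### 3.1 Study Problem

**Example 1.** *The registers skill, energy and days start at 0. The actions read, rest and exam each add one day. In addition, read increments skill and rest increments energy. The goal requires days $=3n$ and energy $\ge n$. Each exam pays $(-\text{skill},-\text{energy})$.*

*At most $2n$ days are spent on reading and exams, so the first component is at least $-n^2$. Equality holds exactly if $n$ readings precede $n$ exams. The second level then moves the $n$ rests before the exams. The order between readings and rests stays open.*

## 4 Layered Plans

An fIAP instance has a finite *control graph* $G=(V,E)$. A vertex records the values of the tested registers. Bounded registers are recorded exactly. The remaining ones are monotone and are truncated to $[-M,M]$, where $M$ exceeds the absolute values of all initial values and finite bounds.

A vertex determines which non-goal actions are applicable and which vertices they lead to. These transitions are the edges, labeled by their actions. The graph has exponential size and can be built in exponential time. Plans correspond to the walks from the initial vertex $v_0$ whose action counts satisfy the linear inequalities imposed by $g$.

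For nIAP we will also use the *one-vertex graph*, which has a loop for each non-goal action. Lemmas 1 and 2 hold in both graphs.

### 4.1 Exchanging Cycles

For actions $a,b$, define the vectors
$$\beta(a,b)=\sum_{x\in R}\sigma(a,x)\gamma(b,x),\qquad \omega(a,b)=\beta(a,b)-\beta(b,a).$$
We extend both maps bilinearly to vectors of action counts and, through the labels, to vectors of edge counts. A walk used as an argument stands for its counts.

For a walk $w=e_1\dots e_m$, let $B(w)=\sum_{i<j}\beta(e_i,e_j)$. The value of a plan $wg$ is $B(w)$ plus an affine function of the action counts. Moreover,
$$B(ww')=B(w)+B(w')+\beta(w,w').\tag{1}$$
A *factor* is a contiguous part of a walk. By (1), replacing a factor $s$ by a factor $s'$ with the same action counts changes $B$ by $B(s')-B(s)$.

A *rearrangement* of a walk has the same endpoints and the same action counts. A walk is *best-ordered* if none of its finitely many rearrangements has a lexicographically smaller $B$.

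**Lemma 1.** *Let $w$ be best-ordered.*

*(a) If $w=w_1\,c\,y\,c'\,w_2$, where $c,c'$ are closed walks with equal action counts, then $\omega(c,y)=B(c')-B(c)$, and $w_1\,c\,c\,y\,w_2$ is a best-ordered rearrangement of $w$.*

*(b) Suppose $w$ has disjoint closed factors $c,d,c',d'$ in this order, where $c,c'$ have equal action counts and so do $d,d'$. Then $\omega(c,d)=0$.*

*Proof.* (a) Both $w_1ccyw_2$ and $w_1yc'c'w_2$ are rearrangements of $w$. They change $B$ by $\Delta$ and $-\Delta$, where
$$\Delta=B(cy)-B(yc')=B(c)-B(c')+\omega(c,y).$$
If $\Delta\neq0$, one of the two changes is lexicographically negative. Thus $\Delta=0$.

(b) Let $y$ be the factor between $c$ and $c'$. By (a), doubling $d$ and deleting $d'$ gives another best-ordered walk. Applying (a) to $c,c'$ in both walks gives $\omega(c,y)=\omega(c,y)+\omega(c,d)$. ∎

### 4.2 Free Walks

The *support* of a walk is the set of edges it uses. A *circulation* on $F\subseteq E$ is a vector in $\mathbb Q^F$ whose inflow equals its outflow at every vertex. Negative entries are allowed.

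**Definition 4.** A set $F$ of edges is *free* if $\omega(p,q)=0$ for all circulations $p,q$ on $F$. A walk is free if its support is.

Freeness can be checked by linear algebra. Since $\omega(p,p)=0$, a single edge is free.

**Lemma 2.** *(a) A walk that is not free has closed factors $c,d$ with $\omega(c,d)\ne0$.*

*(b) Let $F$ be free and $u,v\in V$. On the walks from $u$ to $v$ with support $F$, the map $B$ is a quadratic polynomial in the edge counts. It can be computed in time polynomial in the sizes of $G$ and $\beta$.*

*Proof.* (a) It suffices to show that the closed factors span the circulations on the support. Let a linear functional $\varphi$ vanish on all closed factors. Its value on a prefix of the walk then depends only on the last vertex of that prefix. So there is a function $\psi$ on vertices with $\varphi(e)=\psi(\text{head of }e)-\psi(\text{tail of }e)$ on the support. Hence $\varphi$ vanishes on all circulations.

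(b) Let the walk have edges $e_1,\dots,e_m$ and vertices $u_0,\dots,u_m$. Let $n_j$ be the edge counts of its prefix of length $j$. Then
$$2B=\beta(n_m,n_m)-\sum_j\beta(e_j,e_j)+\sum_j\omega(n_{j-1},n_j).$$
Only the last sum needs attention.

For each vertex $q$ reachable from $u$ in $F$, fix a simple path in $F$ from $u$ to $q$, with edge counts $p(q)$. In particular, $p(u)=0$. Put $p_j=p(u_j)$. Each $z_j=n_j-p_j$ is a circulation on $F$, and $\bar e_j=z_j-z_{j-1}$ depends only on the edge $e_j$. Using $\omega(z_{j-1},z_j)=0$, we get
$$\omega(n_{j-1},n_j)=\big[\omega(z_j,p_j)-\omega(z_{j-1},p_{j-1})\big]+\big[\omega(p_{j-1},p_j)-\omega(\bar e_j,p_{j-1}+p_j)\big].$$
The first brackets sum to $\omega(n_m,p(v))$. The second bracket depends only on $e_j$. So the sum is linear in the edge counts. ∎

### 4.3 The Number of Layers

**Definition 5.** A *layered plan* is a matrix $N\in\mathbb N^{m\times E}$. A *linearization* of $N$ is the action list of a walk $s_1\dots s_m$ from $v_0$, followed by $g$, in which $s_i$ uses each edge $e$ exactly $N[i,e]$ times.

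As in a multi-valued partial order plan, the entries count unordered copies. The layers take the role of ordered copies.

**Definition 6.** A *scheme* is a sequence $(F_1,v_1,\dots,F_m,v_m)$ of non-empty free edge sets and vertices, such that $v_i$ and all edges of $F_i$ are reachable from $v_{i-1}$ within $F_i$. Its *ILP* requires that

- $N[i,e]\ge1$ for $e\in F_i$, and $N[i,e]=0$ otherwise;
- row $i$ satisfies the flow equations of a walk from $v_{i-1}$ to $v_i$;
- the total effect of $N$, added to $S_0$, satisfies the preconditions of $g$.

For nIAP we use the one-vertex graph. There we also require that the preconditions of each used action hold at the start of the first layer containing it.

By Euler's theorem, every solution $N$ has a linearization. Every linearization is a plan. For nIAP, this is because a precondition of a non-goal action stays true once it is true.

By Lemma 2(b) and (1), all linearizations of $N$ have the same value $f(N)$. Here $f$ is a vector of $k$ quadratic polynomials, computable in polynomial time from the instance, the graph and the scheme.

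*In Example 1, $\omega(\text{read},\text{rest})=0$. The preferred plans are the linearizations of two layers, the first with $n$ readings and $n$ rests, the second with $n$ exams.*

Layers can also contain cycles. In the drinking example of Helal and Lakemeyer (2023), a glass is alternately filled and emptied. The control graph is a single cycle, so it is free and one layer suffices.

**Theorem 1.** *For every fIAP instance there is a number $K$, at most exponential in its size and independent of the defaults, with the following property. Every plan of least value among the plans with the same action counts is a linearization of a solution of a scheme with at most $K$ layers. For nIAP, one can take $K=|A|^3$.*

*Proof.* Let $wg$ be such a plan. Then $w$ is best-ordered in the control graph. Repeatedly cut off the shortest prefix that is not free. This gives $w=s_1\dots s_m r$ with $r$ free. Each $s_i$ is a free walk followed by one edge, so $w$ consists of at most $2m+1$ free walks. Their supports and endpoints form a scheme, and it remains to bound $m$.

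Call a closed factor of $s_i$ *spare* if its length is between $1$ and $|V|$ and deleting it preserves the support of $s_i$. Suppose $s_i$ and $s_j$, with $i<j$, have spare factors with equal action counts. Double the first and delete the second. The walk stays best-ordered by Lemma 1(a). All supports are preserved, so no segment becomes free.

Each such step decreases $\sum_i i\,|s_i|$, so the process stops. At that point, at most $(|V|+1)^{|A|}$ segments have a spare factor.

In any other segment, mark one occurrence of each edge of its support. An unmarked stretch of $|V|$ edges would contain a spare factor. The segment is therefore shorter than $L=(|E|+1)|V|$. By Lemma 2(a), it has closed factors $c,d$ with $\omega(c,d)\ne0$. There are at most $L^{2|A|}$ possibilities for their pair of action counts.

Four segments cannot share the same pair. Otherwise, we could take $c$ from the first and third and $d$ from the second and fourth, contradicting Lemma 1(b). Hence
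$$m\le(|V|+1)^{|A|}+3L^{2|A|},$$
which is at most exponential in the size of the instance.

For nIAP, write $w=a_1u_1\dots a_ru_r$, where the $a_i$ are the first occurrences of the actions. Every permutation inside $u_i$ gives a plan, so $u_i$ is best-ordered in the one-vertex graph. If $\omega(a,b)\ne0$, then $u_i$ has no subsequence $abab$ or $baba$, by Lemma 1(b). Two cuts therefore split $u_i$ into pieces none of which contains both $a$ and $b$.

Make these cuts for all such pairs, and give each $a_i$ its own layer. All pieces are free. Since $r<|A|$, there are at most $r\,(r(r-1)+2)\le|A|^3$ of them. ∎

## 5 Prioritized Integer Quadratic Programs

Let $P\subseteq\mathbb Z^n$ be the set of integer solutions of a system of linear inequalities. Let $f=(f_1,\dots,f_k)$ be polynomials of degree at most two, and let $\theta$ be a vector. All data are rational, and *size* means binary encoding length. No convexity is assumed.

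**Theorem 2.** *The following hold, with polynomial bounds that are uniform in $n$ and $k$.*

*(a) If some $x\in P$ satisfies $f(x)\preceq\theta$, then some $x\in P$ of polynomial size does.*

*(b) Every lexicographic minimizer of $f$ on $P$ lies in an affine subspace on which $f$ is constant and whose equations have size polynomial in that of $P$ and $f$. In particular, if there is a minimizer, there is one of polynomial size.*

*(c) Suppose $f_1,\dots,f_{k-1}$ are bounded below on $P$. If some $x\in P$ satisfies $f_i(x)\le\theta_i$ for all $i$, then some $x\in P$ of polynomial size does.*

We use two published results.

- **(DDM)** If a rational system of linear inequalities and at most one quadratic inequality has an integer solution, it has one of polynomial size (Del Pia, Dey, and Molinaro 2017).
- **(Minkowski)** A lattice of rank $m$ and covolume $h$ contains linearly independent vectors $y_1,\dots,y_m$ with $\prod_j|y_j|\le m^{m/2}h$. This follows from Minkowski's second theorem (Cassels 1959).

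Norms are Euclidean, and matrices carry the operator norm. After scaling, all data are integers and $f_i(x)=x^TQ_ix+\ell_i\cdot x+\text{const}$, with $Q_i$ a symmetric integer matrix. Fix an integer $\alpha\ge2$ that bounds all $\|Q_i\|$ and $|\ell_i|$, as well as $|a|$ and $|b|$ for each inequality $a\cdot x\le b$ of $P$.

### 5.1 Heights of Subspaces

The *height* $h(U)$ of a rational subspace $U\subseteq\mathbb R^n$ is the covolume of $U\cap\mathbb Z^n$ in $U$, with $h(\{0\})=1$. Its square is a positive integer Gram determinant, so $h(U)\ge1$. We write $\pi_U$ for the orthogonal projection onto $U$.

**Lemma 3.** *Let $U$ be a rational subspace and $u\in U$.*

*(a) Let $a\in\mathbb Z^n$, with $|a|\le\alpha$, not be orthogonal to $U$. For $U'=U\cap a^\perp$,*
$$h(U')\le\alpha\,h(U),\qquad \operatorname{dist}(u,U')\le h(U)\,|a\cdot u|.$$

*(b) Let $Q$ be a symmetric integer matrix with $\|Q\|\le\alpha$. Suppose the radical $U'=\{z\in U: z^TQy=0\text{ for all }y\in U\}$ has codimension $r\ge1$ in $U$. Then*
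$$h(U')\le\alpha^{r/2}h(U),\qquad \operatorname{dist}(u,U')\le\alpha^n h(U)^2\,|\pi_UQu|.$$

*Proof.* In both cases, project $U\cap\mathbb Z^n$ onto the orthogonal complement of $U'$ in $U$. The image is a lattice $\Lambda$ of covolume $h(U)/h(U')$.

(a) The lattice $\Lambda$ has one generator, whose inner product with $a$ is a non-zero integer. Thus $\alpha\ge|\pi_Ua|\ge h(U')/h(U)$. Both claims follow, since $\operatorname{dist}(u,U')=|a\cdot u|/|\pi_Ua|$.

(b) The self-adjoint operator $\pi_UQ$ on $U$ has kernel $U'$. Let $\mu_1,\dots,\mu_r$ be its non-zero eigenvalues. They satisfy $|\mu_j|\le\alpha$.

Adding vectors of $U'$ to $z,y\in U$ does not change $z^TQy$. So this bilinear form is integral and non-degenerate on $\Lambda$. Its determinant in a basis of $\Lambda$ is a non-zero integer, which gives
$$|\mu_1\cdots\mu_r|\,\big(h(U)/h(U')\big)^2\ge1.$$
The first claim follows. We also get $|\mu_j|\ge\alpha^{-n}h(U)^{-2}$ for every $j$, which gives the second. ∎

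The height thus grows by at most a factor $\alpha$ for each dimension lost. This is what allows us to apply the lemma repeatedly.

### 5.2 Descent

**Lemma 4.** *Let $x\in P$, and let $\tau$ be an integer with $0\le\tau<\alpha$. There is an affine subspace $W\ni x$, given by at most $n$ equations with integer coefficients and right-hand sides of absolute value $(n\alpha)^{O(n^2)}$, such that*

*(i) $f$ is constant on $W$, or*

*(ii) for the first $f_i$ that is not constant on $W$, some $x'\in P\cap W$ has $f_i(x')<f_i(x)-\tau$.*

*Proof.* Put $H=(n\alpha)^n$ and $t=\tau+1$. Starting from $U=\mathbb R^n$, we shrink a rational subspace $U$ while maintaining
$$h(U)\le\alpha^{\,n-\dim U},\qquad \operatorname{dist}(x,U)\le D:=H^{10(n-\dim U)}.\tag{2}$$

If $f$ is constant on $x+U$, we stop with (i). Otherwise, let $f_i$ be the first component that is not constant there. Write $x=u+e$ with $u\in U$ and $e\perp U$, so $|e|\le D$.

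Choose $y_1,\dots,y_m\in U\cap\mathbb Z^n$ by (Minkowski), where $m=\dim U$. Non-zero integer vectors have norm at least one, so $|y_j|\le H$.

The norm of the $j$-th dual basis vector in $U$ is the volume spanned by the other $y$'s, divided by the volume spanned by all of them. The latter volume is at least $h(U)$, so this norm is at most $n^{n/2}$. Hence, for every vector $z$,
$$|\pi_Uz|\le H\max_j|z\cdot y_j|.\tag{3}$$
Now consider the $2m$ points $x\pm ty_j$.

*Case 1: one of them is not in $P$.* It violates an inequality $a\cdot z\le b$ that $x$ satisfies. Then $a$ is not orthogonal to $U$, and $|a\cdot x|\le H+H^3$. It follows that $|a\cdot u|\le3H^3D$. For $U'=U\cap a^\perp$, Lemma 3(a) gives
$$\operatorname{dist}(x,U')\le D+3H^4D\le H^{10}D.$$
So (2) holds for $U'$, and we continue with it.

*Case 2: all are in $P$, and one has $f_i<f_i(x)-\tau$.* We stop with (ii).

*Case 3: all are in $P$, and none has $f_i<f_i(x)-\tau$.* Let $G_j=(2Q_ix+\ell_i)\cdot y_j$, which is an integer. Then
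$$f_i(x\pm ty_j)-f_i(x)=\pm tG_j+t^2y_j^TQ_iy_j\ge-\tau>-t.$$
By integrality, $|G_j|\le t\,y_j^TQ_iy_j\le H^4$.

If the form $Q_i$ vanished on $U$, all $G_j$ would be zero and $f_i$ would be constant on $x+U$. So the radical $U'$ of $Q_i$ on $U$ is a proper subspace. Furthermore,
$$|Q_iu\cdot y_j|\le\tfrac12\big(|G_j|+|\ell_i\cdot y_j|\big)+|Q_ie\cdot y_j|\le2H^4D.$$
By (3) and Lemma 3(b),
$$\operatorname{dist}(x,U')\le D+2H^8D\le H^{10}D.$$
Again (2) holds for $U'$, and we continue with it.

The dimension drops in each round, so we stop at the latest at $U=\{0\}$. Let $W=x+U$. The space $U$ is spanned by integer vectors of norm at most $H$. By Cramer's rule, $U^\perp$ has a basis of integer vectors $z$ with entries at most $H^n$ in absolute value. These give the equations of $W$, with right-hand sides bounded by $|z\cdot x|\le|z|H^{10n}$. ∎

*Proof of Theorem 2.* (a) Apply Lemma 4 to a solution $x$, with $\tau=0$. In case (i), every point of $P\cap W$ is a solution, and (DDM) gives a small one.

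In case (ii), the components before $f_i$ are constant on $W$. If their values differ from $(\theta_1,\dots,\theta_{i-1})$, they are lexicographically smaller, and again every point of $P\cap W$ is a solution. Otherwise $f_i(x)\le\theta_i$, so the inequality $f_i\le\theta_i-1$ has the solution $x'$ in $P\cap W$. By (DDM) it has a small solution there, and that point satisfies $f\preceq\theta$.

(b) Apply Lemma 4 to a minimizer, with $\tau=0$. Case (ii) is impossible. By (DDM), $P\cap W$ has a small point.

(c) By (b) for a single objective, the minima $m_i=\min_Pf_i$ for $i<k$ have polynomial size. Choose an integer $\tau\ge0$ of polynomial size with $\tau\ge\theta_i-m_i$ for all $i<k$, and enlarge $\alpha$ to exceed it.

Apply Lemma 4 to a solution $x$. Case (ii) with $i<k$ would give $f_i(x')<m_i$. So $f_1,\dots,f_{k-1}$ are constant on $W$ and meet their bounds there. Apply (DDM) to $f_k\le\theta_k$ on $P\cap W$. ∎

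## 6 Preferred Plans as ILP

We can now replace the defaults by linear constraints without losing any preferred plan.

**Theorem 3.** *Given an fIAP instance with prioritized defaults, one can decide whether a preferred plan exists. If so, one can compute its value and finitely many ILPs over layered plans, such that the preferred plans are exactly the linearizations of their solutions. Each ILP has at most exponential size, and polynomial size for nIAP.*

*Proof.* Consider the finitely many schemes with at most $K$ layers. By Theorem 1, every plan is matched or improved by a solution of one of them with the same action counts. Together with Theorem 2(a), this decides Threshold.

Theorem 2(b) gives a bound $s$, polynomial in the largest size of a scheme's ILP and value map. If a preferred plan exists, its value is attained by a solution of size at most $s$.

Let $\theta^*$ be the least value among all solutions of size at most $s$. If there is no such solution, or if Threshold holds for $\theta^*-(0,\dots,0,1)$, then no preferred plan exists. Otherwise, $\theta^*$ is the least value of any plan.

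For each scheme, enumerate the affine subspaces $W$ within the size bound of Theorem 2(b). Whenever $f$ is identically $\theta^*$ on $W$, output the ILP of the scheme together with the equations of $W$. All linearizations of its solutions are preferred plans.

Conversely, by Theorem 1, a preferred plan is itself a linearization of a solution $N$ of one of the schemes. This $N$ is a minimizer, so it lies in one of the chosen subspaces. ∎

Separate bounds on the components can be handled as well, provided that at most one component can become arbitrarily negative.

**Corollary 1.** *Consider fIAP instances in which the first $k-1$ components of the value are bounded below on the set of plans. It is decidable whether some plan satisfies $\operatorname{val}_i\le\theta_i$ for all $i$.*

*Proof.* For $k=1$ this is Threshold. Otherwise, compute the minimum $m_i$ of each component $i<k$ by Theorem 3. Reject if there is no plan or if some $\theta_i<m_i$. Put $T=\sum_{i<k}(\theta_i-m_i)$.

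Suppose $wg$ meets the bounds. Among the rearrangements of $w$ with the same first $k-1$ components, we may assume that $w$ has the least last component. Repeatedly cut off the shortest prefix that is not best-ordered. Each of these pieces has a lexicographically better rearrangement. By the choice of $w$, that rearrangement lowers some component $i<k$.

Changes in different pieces add up, so at most $\theta_i-m_i$ pieces can lower component $i$. Hence there are at most $T$ pieces and a best-ordered remainder. Each piece is a best-ordered walk followed by one edge.

The proof of Theorem 1 splits any best-ordered walk in the control graph into at most $K$ free walks. So it suffices to apply Theorem 2(c) to all schemes of the control graph with at most $(T+1)(K+1)$ layers. ∎

## 7 Complexity of Prioritized Defaults

The class $\mathrm{EXP^{NP}}$ is deterministic exponential time with an NP oracle, where queries may be exponentially long.

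**Theorem 4.** *Let the number of priority levels be part of the input.*

*(a) For nIAP, Threshold is NP-complete and Preferred is $\mathrm{P^{NP}}$-complete. Hardness holds with one level of constant costs.*

*(b) For fIAP, Threshold is NEXP-complete and Preferred is $\mathrm{EXP^{NP}}$-complete. Hardness holds with one and two levels, respectively, even if all hard preconditions, including those of the goal, are Boolean.*

*Proof.* **Upper bounds.** For Threshold, guess a scheme with at most $K$ layers and a solution of the size given by Theorem 2(a), and check it. This takes polynomial time for nIAP and exponential time for fIAP. In both cases, the time is polynomial in the size of $\theta$.

For Preferred, compute the vector $\theta^*$ from the proof of Theorem 3 by binary search. Each query asks for a scheme and a solution of size at most $s$ whose value is at most a given vector. For fIAP, these become NP queries after exponential padding. One more query checks that no plan is better than $\theta^*$. A last one asks for a solution of value at most $\theta^*$ with the additional linear constraint that $a$ occurs.

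**Hardness for nIAP.** Take a CNF formula with $n$ variables. Introduce actions $a_1,\dots,a_n$ without preconditions. Registers record the count of each action and, for each clause, the number of true literals as an affine function of these counts. The goal requires each count to be at most one and each clause to have a true literal. With zero costs, Threshold expresses satisfiability.

Now let $a_j$ cost $-2^{n-j}$. A preferred plan then contains $a_n$ exactly if the lexicographically largest satisfying assignment makes the last variable true. Deciding this is $\mathrm{P^{NP}}$-complete (Krentel 1988).

**Hardness for fIAP.** We first simulate a nondeterministic Turing machine with an exponential time bound by a program over integer counters. The program has increments, decrements, nondeterministic jumps, and tests $x=0$ that block when false.

Store the two halves of the tape as stacks in a fixed base $b$, with blank digit $0$. Let $y$ be a scratch counter with value zero. To push the digit $d$ onto $x$:

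1. Repeat "$x\mathrel{-}=1$, $y\mathrel{+}=b$" any number of times, and test $x=0$.
2. Repeat "$y\mathrel{-}=1$, $x\mathrel{+}=1$" any number of times, and test $y=0$.
3. Add $d$ to $x$.

To pop a guessed digit $d$, subtract $d$ and perform steps 1 and 2, using "$x\mathrel{-}=b$, $y\mathrel{+}=1$" in step 1. The tests force the digit and all repetition counts to be correct.

The program starts with zero counters and pushes the input. On acceptance, it empties and tests every counter. It has polynomial size, and every accepting run performs fewer than $2^m$ tests, for a polynomially bounded $m$.

We now remove the tests. The program location is kept in Boolean registers, and the goal asks for the final location. For each counter $x$, a further $m$ Boolean registers hold a number $\lambda_x$, initially $2^m-1$.

- An instruction $x\mathrel{+}=\varepsilon$, with $\varepsilon=\pm1$, first visits the bits $i=0,\dots,m-1$ of $\lambda_x$. If bit $i$ is set, the corresponding action pays $2^i(2\varepsilon S(x)+1)$. Then $x$ is updated. The total payment is $\lambda_x$ times the change of $x^2$.
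- A test $x=0$ only decrements $\lambda_x$, at no cost. There is one action for each possible position of the lowest set bit.

Each action tests the Boolean registers it changes, and no precondition mentions a counter. So this is an fIAP instance. By induction, after every simulated instruction the total payment is
$$\sum_x\lambda_x\,S(x)^2+\sum_{\text{past tests}}(\text{value of the tested counter})^2.$$
Every plan therefore has a non-negative value, and the plans of value zero correspond to the correct accepting runs. Thus Threshold is NEXP-hard.

For Preferred we scale up Krentel's argument. Take a deterministic exponential-time machine with a SAT oracle. We may assume that, whatever the answers, it respects its time bound and asks the same number of queries.

A nondeterministic machine simulates it by guessing the answers and verifying each positive answer with a satisfying assignment. It accepts if all verifications succeed. Among its accepting runs, the true answer sequence is lexicographically largest. Indeed, at the first wrong answer of another accepting run, the true answer must be positive.

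The counter program pushes the answers in base two onto an additional counter. When it empties this counter at the end, each decrement pays $-1$ on a second priority level. It applies a distinguished action $a$ exactly if the simulated oracle machine accepts. The first level enforces a correct run, and the second enforces the true answers. So a preferred plan contains $a$ exactly if the oracle machine accepts. ∎

Without their defaults, the instances in (b) are classical planning problems, which are decidable in PSPACE (Bylander 1994).

## 8 Defaults and Violation

In fIAP, violations concern only bounded or monotone registers. Without this restriction, no positive number of violating pairs can be allowed.

**Theorem 5.** *Threshold is undecidable for IAP instances with exactly one violating pair $a\sim b$. This holds for $a=b$ with one priority level, and for $a\ne b$ with two levels.*

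*Proof.* We reduce from the halting problem for two-counter machines (Minsky 1967). A transition changes the state and either increments a counter, decrements a positive counter, or tests a counter for zero.

Let $X$ consist of the two counters, a register $p$, and a register $x_q$ for each state $q$. We encode a configuration with $p=0$, with $x_q=0$ for the current state, and with $x_q=1$ for all other states. A transition $t$ then adds a fixed vector $\Delta_t\in\{-1,0,1\}^X$ with $\Delta_t(p)=0$. The initial situation encodes the initial configuration.

*The case $a=b$.* For each transition $t$ leaving a state $q$, introduce an action $a_t$ without preconditions and with the non-negative effect $\Delta_t+(1,\dots,1)$. It pays $S(p)+S(x_q)$, plus the value of the tested counter if $t$ is a zero test.

An action *tick* requires all registers of $X$ to be at least $1$ and decrements all of them. The goal requires $p=0$ and $x_{\mathrm{halt}}=0$. The only violating pair is *tick* $\sim$ *tick*.

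Registers never become negative, so neither do payments. In a plan of value zero, each $a_t$ is applied at $p=0$, so transition actions and ticks alternate. Each such pair adds $\Delta_t$. The zero payment checks the state and the zero test, and the preconditions of *tick* check the decrements. Conversely, a halting run gives a plan of value zero. So the machine halts exactly if some plan has value at most $0$.

*The case $a\ne b$.* Add a register $y$, initially $0$, and require $y=0$ in the goal. Remove the preconditions of *tick*, and let it also decrement $y$. A new action *check* has the old preconditions of *tick*, requires $y\ge0$, and increments $y$. The only violating pair is *tick* $\sim$ *check*. On the first level, *check* pays $S(y)$. The old payments move to the second level.

In any plan, $y$ stays non-negative, because it could not recover from a negative value. The first component of the value is therefore non-negative. If it is zero, *check* is applied only at $y=0$, so *check* and *tick* alternate, starting with *check*.

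Between a *check* and the next *tick*, no register of $X$ decreases. The old preconditions of *tick* thus hold, and deleting the checks gives a plan of the first instance. Conversely, we can insert a *check* directly before each *tick*. Hence some plan has value $\preceq(0,0)$ exactly if the machine halts. ∎

## 9 Conclusion

Table 1 collects the results for defaults that are charged at every occurrence.

| Fragment | Layers | Threshold | Preferred |
|---|---|---|---|
| nIAP | at most cubic | NP-complete | $\mathrm{P^{NP}}$-complete |
| fIAP | at most exponential | NEXP-complete | $\mathrm{EXP^{NP}}$-complete |
| IAP with one violating pair | – | undecidable | – |

*Table 1: Planning with any number of priority levels.*

In both decidable fragments, two priority levels are already as hard as arbitrarily many. The complexity is governed by the hard preconditions with which the defaults are combined. Least commitment also survives optimization: every preferred plan splits into boundedly many layers, and linear constraints describe how often each action occurs in each of them.

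## 10 Future Work

Our $\mathrm{EXP^{NP}}$ lower bound uses two priority levels, and we do not know whether one suffices. Corollary 1 gives decidability for separate bounds, but its exact complexity remains to be determined. Finally, Theorem 3 enumerates schemes and subspaces. A planner would have to generate them on demand, and the cases of Lemmas 1 and 4 suggest where to branch.
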